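# COMPONENTWISE BOOTSTRAP IN A FITTED BASIS: A BROWNIAN THRESHOLD FOR GAUSSIAN FUNCTIONAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In kernel regression with a functional response, bootstrap intervals can be built along the eigenfunctions of the second moment operator of the fitted curves. Existing theory concerns an eigenfunction of fixed order. We study the $k$-th one when $k$ is proportional to the effective number $N$ of parameters of the smoother. We assume a semi-metric based on finitely many scores, a sufficiently smooth regression operator, and homoscedastic Gaussian errors whose covariance eigenvalues decay like $l^{-a}$. For the naive and the wild bootstrap, we obtain the exact limit of the coverage, averaged over the regressor. This limit is at least the nominal level for all values of $k/N$ if and only if $a\ge2$, the exponent of Brownian motion. For fixed $k/N$, it tends to zero as $a$ decreases to 1. An observable rescaling restores the nominal level in this regime.

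*Key words and phrases:* Coverage probability, data-driven basis, functional response, kernel estimator, naive bootstrap, random matrices, wild bootstrap.

## 1. Introduction

Consider the regression model

$$\mathcal Y=r(\mathcal X)+\varepsilon,\tag{1.1}$$

where both $\mathcal X$ and $\mathcal Y$ are curves and $r$ is only assumed to be smooth. Kernel methods for functional covariates are described in Ferraty and Vieu (2006), and their bootstrap with a scalar response in Ferraty *et al.* (2010a).

For a functional response, Ferraty, Van Keilegom and Vieu (2010b), hereafter FVV, proposed to bootstrap one component at a time. Their Example 2 takes as directions the eigenfunctions $\hat e_1,\hat e_2,\dots$ of the second moment operator of the fitted curves. Their Theorem 3 justifies this for fixed $k$, provided that $\hat e_k$ converges fast enough. Krebs (2018) obtained bootstrap limit theorems in the whole response space. Neither result describes a component whose order grows with the sample size, since such a component vanishes under the usual normalization.

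There is a reason for concern about these components. The direction $\hat e_k$ maximizes the variability of the fitted curves, which contain the estimation error. Hence the direction is selected by the very error that the interval should cover. We ask what this selection does to the coverage.

We answer this question, for Gaussian errors and a projection semi-metric, when $k$ is proportional to the effective number $N$ of parameters of the smoother. This number is much smaller than the sample size $n$. For one score and the usual bandwidth it is of order $n^{1/5}$. The selection turns out to be harmful only when the errors are rougher than Brownian motion.

The closest results come from random matrix theory. Lawley (1956) expanded the bias of sample eigenvalues. Ledoit and Péché (2011) computed the true variance along sample eigenvectors, averaged over a part of the spectrum. Bun *et al.* (2016) and Burda and Jarosz (2022) gave analogous formulas for weighted or correlated samples. Individual eigenvectors are treated by Ding *et al.* (2024) and Lin and Pan (2024), for independent samples and bounded population spectra. El Karoui and Purdom (2016) showed failures of the bootstrap for eigenvalues in high dimension.

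Our variance ratio is a counterpart of the Ledoit–Péché formula. A coverage statement, however, needs the distribution of the errors along one given eigenvector. Moreover, the fitted curves are correlated, the dimension is infinite, and the signal may have infinite rank.

Sections 2 and 3 describe the model and the intervals. The limiting coverage is given in Section 4 and compared with the nominal level in Section 5. Section 6 states the results on approximate eigenvectors on which the proofs rest. Section 7 concludes, and all proofs are in the Appendix.

## 2. The functional background

The response takes values in a separable Hilbert space $\mathcal H$. The covariate takes values in a space $\mathcal E$ with semi-metric

$$d(\chi,\chi')=\|Z(\chi)-Z(\chi')\|,$$

where $Z:\mathcal E\to\mathbb R^J$ is a fixed vector of scores. The simulations of FVV use a semi-metric of this form, with estimated principal component scores. We identify $\chi$ with $Z(\chi)$ and write $P_{\mathcal X}$ for the law of the scores.

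Given a kernel $K$ and a bandwidth $h$, let

$$N=h^{-J}\int_{\mathbb R^J}K^2(\|t\|)\,dt,\qquad \varphi(\xi)=\int_{\mathbb R^J}e^{i\xi\cdot t}K(\|t\|)\,dt .$$

The kernel enters the limits through the random variable

$$\tau=\varphi(\xi)^2,\qquad\text{where $\xi$ has density }\varphi^2\Big/\int\varphi^2 .$$

On the open upper half-plane $\mathbb C^+$, define

$$g(\omega)=E\Big[\frac1{1-\tau\omega}\Big].$$

Logarithms, powers and arguments are the principal ones.

## 3. Construction of the intervals

Let $(\mathcal X_i,\mathcal Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1.1). The kernel estimator is

$$\hat r_h(\chi)=\sum_{i=1}^n w_{h,i}(\chi)\mathcal Y_i,\qquad w_{h,i}(\chi)=\frac{K(d(\mathcal X_i,\chi)/h)}{\sum_jK(d(\mathcal X_j,\chi)/h)} .$$

Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ and $\hat e_1,\hat e_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of

$$\Gamma_{\hat r_h}=\frac1n\sum_{i=1}^n\langle\hat r_h(\mathcal X_i),\cdot\rangle\,\hat r_h(\mathcal X_i).$$

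The resampling schemes are those of FVV. With a pilot bandwidth $b$, put $\hat\varepsilon_i=\mathcal Y_i-\hat r_b(\mathcal X_i)$.

**Naive bootstrap.** The $\varepsilon_i^{boot}$ are drawn with replacement from the centered residuals.

**Wild bootstrap.** One sets $\varepsilon_i^{boot}=V_i\hat\varepsilon_i$. The $V_i$ are i.i.d., independent of the sample, and have a fixed law with mean 0 and variance 1.

In both cases,

$$\hat r^{boot}_{hb}(\chi)=\sum_iw_{h,i}(\chi)\{\hat r_b(\mathcal X_i)+\varepsilon_i^{boot}\}.$$

Fix $\alpha\in(0,1)$. Let $q^-_k(\chi)$ and $q^+_k(\chi)$ be the bootstrap quantiles of orders $\alpha/2$ and $1-\alpha/2$ of $\langle\hat r_{hb}^{boot}(\chi)-\hat r_b(\chi),\hat e_k\rangle$. The $k$-th interval is

$$\hat I_k(\chi)=\big[\langle\hat r_h(\chi),\hat e_k\rangle-q_k^+(\chi),\ \langle\hat r_h(\chi),\hat e_k\rangle-q_k^-(\chi)\big].$$

We study the proportion of new regressors at which it covers its target:

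$$\Pi_k=P_{\mathcal X}\big\{\chi:\ \langle r(\chi),\hat e_k\rangle\in\hat I_k(\chi)\big\}.$$

## 4. Asymptotic coverage

We use the following conditions.

**(C1)** The scores take values in $[0,1]^J$, where they have a continuous and positive density $f$.

**(C2)** The kernel $K$ is nonnegative, continuous and nonincreasing on $[0,1]$, and vanishes elsewhere. It satisfies $\int_{\mathbb R^J}K(\|t\|)dt=1$.

**(C3)** $b\to0$, $h/b\to0$ and $nh^J/\log n\to\infty$.

**(C4)** The error is centered Gaussian and independent of $\mathcal X$. Its covariance operator $\Sigma$ is injective, with eigenvalues $\sigma_l\sim\sigma l^{-a}$ for some $\sigma>0$ and $a>1$.

**(C5)** The operator $r$ is an $m$ times continuously differentiable $\mathcal H$-valued function of the scores, and $nh^{2m-(a-1)J}\to0$.

If $r$ is infinitely differentiable and $h=n^{-\gamma}$ with $0<\gamma<1/J$, then (C5) holds. No condition is put on the rank of $r$, on eigenvalue gaps, or on the position of $r$ relative to $\Sigma$.

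For $x>0$, let $\omega\in\mathbb C^+$ solve

$$a\arg\omega+(a-1)\arg g(\omega)=(a-1)\pi,\tag{4.1}$$

$$(a-1)\operatorname{Im}\{\omega g(\omega)\}-E\Big[\frac{\arg(1-\tau\omega)}{\tau}\Big]=\pi x .\tag{4.2}$$

Proposition 1 below shows that there is exactly one solution. Define

$$\rho(x)=E\Big[\frac1{|1-\tau\omega|^2}\Big]=\frac{\operatorname{Im}\{\omega g(\omega)\}}{\operatorname{Im}\omega}.\tag{4.3}$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 1** *Assume (C1)–(C5), and let $k/N\to x\in(0,\infty)$. Then, for the naive and the wild bootstrap,*

$$\Pi_k\xrightarrow{P}2\Phi\Big(\frac{z_\alpha}{\sqrt{\rho(x)}}\Big)-1 .$$

*Moreover,*

$$\hat\rho_k:=\frac{n^2\hat\lambda_k}{N\sum_{i=1}^n\langle\hat\varepsilon_i,\hat e_k\rangle^2}\xrightarrow{P}\rho(x).$$

*If both quantiles $q_k^\pm$ are multiplied by $\hat\rho_k^{1/2}$, then $\Pi_k\xrightarrow{P}1-\alpha$.*

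Thus $\rho(x)$ is the ratio of the actual squared error to the bootstrap variance. It depends neither on $r$, nor on $f$, nor on $\sigma$. By dominated convergence, the mean coverage of the first $k$ uncorrected intervals tends to

$$\frac1x\int_0^x\Big\{2\Phi\big(z_\alpha/\sqrt{\rho(t)}\big)-1\Big\}\,dt .$$

## 5. Rough and smooth errors

The intervals undercover when $\rho(x)>1$ and are conservative when $\rho(x)<1$.

**Theorem 2** *Assume (C2) and $a>1$.*

*(i) As $x\to0$,*

$$\rho(x)=1-\frac{2\pi}a\cot\Big(\frac\pi a\Big)E(\tau)\,x+O(x^2).$$

*In particular, if $a<2$, then $\rho(x)>1$ for all small $x>0$.*

*(ii) If $a\ge2$, then $\rho(x)<1$ for every $x>0$.*

*(iii) For fixed $a$, $\rho(x)\to0$ as $x\to\infty$.*

*(iv) For fixed $x>0$, $\rho(x)\to\infty$ as $a\downarrow1$.*

Under (C1)–(C5), the limiting coverage is therefore at least $1-\alpha$ for all $x$ if and only if $a\ge2$. The threshold is the same for every kernel satisfying (C2) and every number of scores.

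**Example 1.** In $L^2[0,1]$, Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process have $a=2$. The linear term in (i) vanishes, and the intervals are conservative.

**Example 2.** For fractional Brownian motion, $a$ is one plus twice the Hurst index (Bronski, 2003). Undercoverage occurs for some $x$ exactly when that index is below $1/2$. Take $J=1$ and the uniform kernel, so that $E(\tau)=2/3$. For the index $1/4$, the slope of $\rho$ at 0 is $8\pi/(9\sqrt3)\approx1.61$.

**Remark 1** FVV also consider the eigenfunctions of $n^{-1}\sum_i\langle\mathcal Y_i,\cdot\rangle\mathcal Y_i$. The two bases behave differently already when $r=0$. In that case this operator is invariant under orthogonal mixing of the responses, so the vector of its $k$-th scores is spherically distributed. Since coverage is invariant under scaling, it has the same law as for standard Gaussian scalar responses. It therefore tends to $1-\alpha$ for any $k\le n$, by Steps 4 and 5 of the proof of Theorem 1 with $\zeta$ standard Gaussian.

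## 6. Approximate eigenvectors

Fix $\ell>0$ and define two infinite measures on $(0,\infty)$ by

$$\int\phi\,d\nu_1=E\Big[\frac{\phi(1/\tau)}\tau\Big],\qquad\int\phi\,d\nu_2=\int_0^\infty\phi(\ell t^a)\,dt .$$

For $\omega\in\mathbb C^+$ let

$$m_j(\omega)=\int\frac{\nu_j(ds)}{s-\omega},\qquad U_j(\omega)=\int\log\frac{s-\omega}{s+1}\,\nu_j(ds).$$

Then $U_j'=-m_j$ and $m_1=g$. With $c_a=(\pi/a)/\sin(\pi/a)$, we have

$$m_2(\omega)=c_a\ell^{-1/a}(-\omega)^{1/a-1},\qquad U_2(\omega)=U_2(0)-a\,\omega\, m_2(\omega),\tag{6.1}$$

where $U_2(0)$ is real.

**Proposition 1** *Assume (C2) and $a>1$. The system*

$$\omega_1=m_2(\omega_2),\qquad\omega_2=m_1(\omega_1)\tag{6.2}$$

*has a unique solution in $(\mathbb C^+)^2$. Put $L=U_1(\omega_1)+U_2(\omega_2)+\omega_1\omega_2$ and $x(\ell)=-\operatorname{Im}L/\pi$.*

*(i) The map $\ell\mapsto x(\ell)$ is a decreasing homeomorphism of $(0,\infty)$, and $\omega_1$ is the unique solution of (4.1)–(4.2) for $x=x(\ell)$.*

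*(ii) As $\ell\to0$, $|\omega_1|\to\infty$. As $\ell\to\infty$, $\omega_1=c_a\ell^{-1/a}e^{i\pi(1-1/a)}(1+O(\ell^{-1/a}))$.*

*(iii) With $\theta=\pi-\arg\omega_2\in(0,\pi)$,*

$$|\omega_2|^2<\rho=|\omega_2|\,\frac{\sin(\theta/a)}{\sin(\theta-\theta/a)} .\tag{6.3}$$

Now let $N\to\infty$, and let $G$ be an $n\times p$ matrix of independent $\mathcal N(0,1/N)$ entries. Let $D_1$ and $D_2$ be deterministic positive definite matrices, of sizes $n$ and $p$, such that

$$\frac1N\operatorname{tr}\big[\phi(D_j)(D_j+1)^{-1}\big]\to\int\frac{\phi(s)}{s+1}\nu_j(ds)\tag{6.4}$$

for every bounded continuous $\phi$. No upper bound on $n/N$ or $p/N$ is required. Set

$$D=\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix},\qquad H=\begin{pmatrix}D_1&-G\\-G^\top&D_2\end{pmatrix},\qquad\|z\|_\pm=\|(D+1)^{\pm1/2}z\| .$$

The same notation is used for the two blocks of $z=(u,v)$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

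**Proposition 2** *Assume (6.4).*

*(i) The number of negative eigenvalues of $H$ is $Nx(\ell)+o_P(N)$.*

*(ii) Let $z$ and $\psi$ be random vectors, with $\psi$ in a deterministic subspace of dimension $o(N)$. If $\|z\|_+\le C$ w.h.p. and $\|Hz-\psi\|_-=o_P(1)$, then $\|(D+1)^{-1}\psi\|=o_P(1)$.*

The next result is the main tool. The vector $z$ may depend on $G$ in any way.

**Proposition 3** *Assume (6.4). Let $z=(u,v)$ satisfy $\|Hz\|_-=o_P(1)$ and, w.h.p., $\|z\|_+\le C$ and $\langle D_2v,v\rangle\ge c$. Then $\|v\|$ is w.h.p. bounded away from zero.*

*Let $B$ be a deterministic operator from $\mathbb R^n$ to a Hilbert space, with $\|B\|\le C$ and $\|B\|^2_{HS}\le CN$. Let $F:\mathbb R^n\to\mathbb R$ be deterministic, with $|F(\zeta)-F(\zeta')|\le N^{-1/2}\|B(\zeta-\zeta')\|$. Then*

$$F\Big(\frac{\sqrt N\,Gv}{\|v\|}\Big)-EF(\zeta^*)\xrightarrow P0,\qquad\zeta^*\sim\mathcal N\big(0,|I-\omega_1D_1^{-1}|^{-2}\big).$$

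Backhausz and Szegedy (2019) proved by entropy methods that approximate eigenvectors of random regular graphs are Gaussian. Our proof is a first moment computation of Kac–Rice type, in the spirit of the treatment of approximate critical points by Huang and Sellke (2023). Proposition 2 uses the classical Gaussian resolvent method (see Pastur and Shcherbina, 2011).

## 7. Conclusions

Under (C1)–(C5), estimating the basis from the fitted curves changes the limiting coverage of the componentwise bootstrap when $k$ is proportional to $N$. The change is explicit and can be corrected. It is always on the safe side when $a\ge2$, and not otherwise.

The results concern Gaussian errors, finitely many scores, a fixed level, and coverage averaged over the regressor. They do not give the coverage at a prescribed regressor, nor the simultaneous coverage of a Bonferroni area with a growing number of components. Individual components with $k=o(N)$ or $k/N\to\infty$ are not treated.

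## 8. Appendix: Proofs

We use three standard facts (Boucheron *et al.*, 2013; Vershynin, 2018).

**(F1)** A 1-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $Ee^{t(\phi-E\phi)}\le e^{t^2/2}$ for all real $t$. A smooth function satisfies $\operatorname{Var}\phi\le E\|\nabla\phi\|^2$.

**(F2)** For deterministic $A_1,A_2$ of bounded norm, Chevet's inequality and (F1) give, with an absolute constant $C_0$,

$$\|A_1GA_2\|\le C_0N^{-1/2}\big(\|A_1\|\|A_2\|_{HS}+\|A_1\|_{HS}\|A_2\|\big)+o_P(1).$$

**(F3)** Let $\mathcal Q$ be a random nonnegative quadratic form in dimension $j$, with $E\mathcal Q$ positive definite. Suppose that $P(|\mathcal Q(z)/E\mathcal Q(z)-1|>1/4)\le2e^{-cN}$ for each $z\neq0$. By a $1/4$-net argument, $\mathcal Q\ge E\mathcal Q/2$ everywhere, with probability at least $1-2\cdot9^je^{-cN}$.

Under (6.4), apply (F2) with $A_j=(D_j+M)^{-1/2}$. For a large enough constant $M$, we get w.h.p.

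$$\tfrac12(D+M)\preceq H+M\preceq\tfrac32(D+M).\tag{8.1}$$

On this event, $\|z\|_\pm\asymp\|(H+M)^{\pm1/2}z\|$ and $\|Hz\|_-\le C\|z\|_+$.

Finally, $\varphi$ is analytic and radial, equals 1 at the origin, and vanishes at infinity. Hence $\varphi^2$ takes each value of $(0,1)$ on some sphere. It follows that $\tau$ is not constant and that

$$0<\tau<1\ \text{a.s.},\qquad E(1/\tau)=\infty,\qquad E\big[\tau(1-t\tau)^{-2}\big]=\infty\ \text{ for all }t>1.\tag{8.2}$$

### Proof of Theorem 1

*Step 1: the design.* Choose $h_0=o(h)$ with $1/h_0$ an integer and $nh_0^J/\log n\to\infty$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely each cube $Q$ of the grid of side $h_0$ contains $(1+o(1))nP_{\mathcal X}(Q)$ sample points, uniformly in $Q$. It suffices to argue conditionally on such a design.

For $h'\in\{h,b\}$ we then have

$$0\le w_{h',i}(\chi)\le C(nh'^J)^{-1}1\{d(\mathcal X_i,\chi)\le h'\}.\tag{8.3}$$

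Let $S_{h'}$ be the matrix with rows $w_{h'}(\mathcal X_i)^\top$. Since the weights sum to one, (8.3) and Jensen's inequality show that $\|S_{h'}\|\le C$. They also bound the norm of the operator $\zeta\mapsto\sqrt n\,w_{h'}(\cdot)^\top\zeta$ from $\mathbb R^n$ to $L^2(P_{\mathcal X})$. Uniformly in $\chi$,

$$\|w_h(\chi)\|^2\asymp N/n,\qquad\|w_b(\chi)\|^2=o(N/n).$$

Put $T=S_h^\top S_h$ and $\bar w=w_h/\|w_h\|$. Let $\chi$ stay in a compact subset of $(0,1)^J$, and let $\phi$ be Riemann integrable with compact support. By Riemann sums, both $S_h$ and $S_h^\top$ act on the vector $(\phi((\mathcal X_i-\chi)/h))_i$ by convolving $\phi$ with $K(\|\cdot\|)$. The error is uniformly $o(1)$ and is supported within distance $O(h)$ of $\chi$. Iteration and Plancherel's formula give, for each integer $j\ge0$,

$$\frac{nf(\chi)}N\,w_h(\chi)^\top T^jw_h(\chi)\to E(\tau^j).\tag{8.4}$$

Thus the spectral measure of $T$ at $\bar w(\chi)$ converges to the law of $\tau$.

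Now sum (8.4) over $\chi=\mathcal X_i$, using (8.3) near the boundary. This gives $N^{-1}\operatorname{tr}T^{j+1}\to E(\tau^j)$. If $t_i$ are the eigenvalues of $T$, it follows that $N^{-1}\sum_it_i\delta_{t_i}$ converges weakly to the law of $\tau$.

Put $\beta^2=\sigma N^{1-a}$. By (C5), there is $h_1\to0$ with $1/h_1$ an integer, $h_1/h\to\infty$ and $nh_1^{2m}=o(\beta^2)$. Let $\mathcal G$ be the space of functions that are polynomials of degree less than $m$ on each cube of the grid of side $h_1$. Its dimension is $o(N)$. Uniformly over $\phi\in\mathcal G$, with $\boldsymbol\phi=(\phi(\mathcal X_i))_i$,

$$\|\boldsymbol\phi\|^2\asymp n\int\phi^2dP_{\mathcal X},\qquad\|S_h\boldsymbol\phi-\boldsymbol\phi\|=o(\|\boldsymbol\phi\|).\tag{8.5}$$

Indeed, let $M_Q=\sup_Q|\phi|$. By equivalence of norms on polynomials, both sides of the first relation are of order $nh_1^J\sum_QM_Q^2$. At points of $Q$ farther than $h$ from its boundary, smoothing changes $\phi$ by $O(M_Qh/h_1)$. The other points form a fraction $O(h/h_1)$, and there the change is at most twice the largest neighboring $M_{Q'}$. This proves (8.5).

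By Taylor's formula, $r=r^{(1)}+r^{(2)}$, where $\langle r^{(1)},e\rangle\in\mathcal G$ for all $e$, and $n\sup\|r^{(2)}\|^2=o(\beta^2)$.

*Step 2: reduction to Section 6.* Define $\mathbf Ye=(\langle\mathcal Y_i,e\rangle/\beta)_i$ and $\bar\Sigma=N\Sigma/\beta^2$. In the eigenbasis of $\Sigma$,

$$\mathbf Y=G\bar\Sigma^{1/2}+\Theta_1+\Theta_2,$$

where $\Theta_j$ comes from $r^{(j)}$. The operator $\Theta_1$ is deterministic of rank $o(N)$, and $\|\Theta_2\|=o(1)$. With $\ell_k=n\hat\lambda_k/\beta^2$, the eigenvalue equation is

$$\mathbf Y^*T\mathbf Y\hat e_k=\ell_k\hat e_k .$$

To obtain finite invertible matrices, keep the first $p$ coordinates and add $\epsilon I$ to $T$. For fixed $n$, the modified operators $\mathbf Y,\Theta_j,\bar\Sigma^{1/2},T$ and the truncated vector $\hat e_k$ converge almost surely in norm as $p\to\infty$ and $\epsilon\to0$. We can therefore choose deterministic $p_n\ge n$ and $0<\epsilon_n\le n^{-2}$ such that these objects, their finitely many products used below, and the eigenvalue equation change by $o_P(1/n)$. Such errors are absorbed in the remainders, and we omit them.

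Choose $\ell$ with $x(\ell)=x$, and set $D_1=T^{-1}$ and $D_2=\ell\bar\Sigma^{-1}$. Condition (6.4) holds by Step 1 and (C4).

By the Schur complement formula, the negative eigenvalues of $H$ are as many as the singular values of $T^{1/2}G\bar\Sigma^{1/2}$ above $\sqrt\ell$. The operator $T^{1/2}\mathbf Y$ differs from that matrix by a term of rank $o(N)$ and a term of norm $o(1)$. Proposition 2(i), applied on both sides of $\ell$, and Proposition 1(i) therefore give $\ell_k\xrightarrow P\ell$.

Let $u=T\mathbf Y\hat e_k$, $v=\bar\Sigma^{1/2}\hat e_k$ and $z=(u,v)$. Then $\langle D_1u,u\rangle=\ell_k$ and $\langle D_2v,v\rangle=\ell$, and

$$Hz=\Big((\Theta_1+\Theta_2)\hat e_k,\ \ \bar\Sigma^{-1/2}\big\{(\Theta_1+\Theta_2)^*u+(\ell-\ell_k)\hat e_k\big\}\Big).$$

Since $\|\bar\Sigma^{-1/2}e\|_-\le\ell^{-1/2}\|e\|$, it follows that

$$\|Hz-\psi\|_-=o_P(1),\qquad\psi=(\psi_1,\psi_2)=\big(\Theta_1\hat e_k,\ \bar\Sigma^{-1/2}\Theta_1^*u\big).\tag{8.6}$$

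We claim that $\|z\|_+\le C$ w.h.p. As $\|u\|^2\le\|T\|\ell_k$, only $\|v\|$ has to be bounded. Let $\mathcal P$ project onto the orthogonal complement of the range of $T^{1/2}\Theta_1$. Then

$$\|\mathcal PT^{1/2}Gv\|\le\sqrt{\ell_k}+o(1),\qquad\|\mathcal PT^{1/2}\|_{HS}^2\sim N .$$

Split $v=v'+v''$ after the first $\lfloor\delta N\rfloor$ coordinates. For a small fixed $\delta$, (F1) and (F3) give $\|\mathcal PT^{1/2}Gv'\|\ge c\|v'\|$ w.h.p. On the other coordinates $D_2$ is bounded below, so $\|v''\|_+\le C$. Then (F2) gives $\|T^{1/2}Gv''\|\le C$ w.h.p., and the claim follows.

*Step 3: the signal is negligible.* The vector $\psi$ lies in a deterministic subspace of dimension $o(N)$. By Proposition 2(ii), $\|(D+1)^{-1}\psi\|=o_P(1)$. By (8.5), $\|T\psi_1\|\ge c\|\psi_1\|$. Since $(D_1+1)^{-1}=(I+T)^{-1}T$, we get $\|\psi_1\|=o_P(1)$. Using (8.5) again,

$$\sum_{i=1}^n\langle r(\mathcal X_i),\hat e_k\rangle^2+n\int\langle r,\hat e_k\rangle^2dP_{\mathcal X}=o_P(\beta^2).\tag{8.7}$$

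Let $v^\circ=(D_2+1)^{-1}\psi_2$. Then $\|v^\circ\|=o_P(1)$. Also $\|v^\circ\|_+=\|\psi_2\|_-\le C$ w.h.p., by (8.1) and (8.6). Pairing the second block of (8.6) with $v^\circ$ gives

$$\|\psi_2\|_-^2=\langle v,\psi_2\rangle-\langle v,v^\circ\rangle-\langle u,Gv^\circ\rangle+o_P(1).$$

The first term equals $\langle\psi_1,u\rangle$, so the first two terms are $o_P(1)$. The vector $v^\circ$ lies in a deterministic subspace of dimension $o(N)$, so (F2) bounds the third term by $C\|u\|_+\|v^\circ\|$. Hence $\|Hz\|_-=o_P(1)$, and Proposition 3 applies.

*Step 4: the estimation error.* Put

$$\varsigma^2=\langle\Sigma\hat e_k,\hat e_k\rangle=\frac{\beta^2\|v\|^2}N,\qquad\zeta=\Big(\frac{\langle\varepsilon_i,\hat e_k\rangle}{\varsigma}\Big)_i=\frac{\sqrt N\,Gv}{\|v\|}.$$

W.h.p., $\varsigma^2\|w_h(\chi)\|^2\asymp\beta^2/n$. By (8.7),

$$\frac{\langle\hat r_h(\chi)-r(\chi),\hat e_k\rangle}{\varsigma\|w_h(\chi)\|}=\bar w(\chi)^\top\zeta+o_P(1)\quad\text{in }L^2(P_{\mathcal X}).\tag{8.8}$$

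Let $\phi$ be bounded and 1-Lipschitz. Apply Proposition 3 to $B\zeta=\sqrt N\,\bar w(\cdot)^\top\zeta$ and $F(\zeta)=\int\phi(\bar w^\top\zeta)\,dP_{\mathcal X}$. The variable $\bar w(\chi)^\top\zeta^*$ is centered Gaussian. Its variance $\bar w^\top|I-\omega_1T|^{-2}\bar w$ tends to $\rho(x)$ at interior points, by (8.4). Thus the law of (8.8) under $P_{\mathcal X}$ converges weakly, in probability, to $\mathcal N(0,\rho(x))$.

*Step 5: the bootstrap.* Let $\mathbf y=(\langle\mathcal Y_i,\hat e_k\rangle/\varsigma)_i$. By (8.7), $\|\mathbf y-\zeta\|=o_P(\sqrt N)$. With the normalization of (8.8), the bootstrap statistic is

$$N^{-1/2}(B'\mathbf y)(\chi)+\sum_i\bar w_i(\chi)\zeta_i^{boot},\qquad B'\mathbf y=\sqrt N\,\frac{(w_h^\top S_b-w_b^\top)\mathbf y}{\|w_h\|},$$

where $\zeta_i^{boot}=\langle\varepsilon_i^{boot},\hat e_k\rangle/\varsigma$. Step 1 gives $\|B'\|\le C$ and $\|B'\|_{HS}^2=o(N)$. Proposition 3 with $F(\zeta)=N^{-1/2}\|B'\zeta\|$ shows that the first term is $o_P(1)$ in $L^2(P_{\mathcal X})$. The same argument with $S_b$ shows that the standardized residuals $\hat\zeta=(I-S_b)\mathbf y$ satisfy $\|\hat\zeta-\zeta\|=o_P(\sqrt N)$.

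Let $W_2$ be the quadratic Wasserstein distance, and consider

$$F_0(\zeta)=W_2\Big(\frac1n\sum_i\delta_{\zeta_i},\mathcal N(0,1)\Big)+\int W_2\Big(\sum_i\bar w_i^2\delta_{\zeta_i},\mathcal N(0,1)\Big)dP_{\mathcal X}.$$

By (8.3), $\int\bar w_i^2dP_{\mathcal X}\le C/n$, so $F_0$ is $Cn^{-1/2}$-Lipschitz. Proposition 3 applies with $B=C\sqrt{N/n}\,I$.

At a standard Gaussian vector, $EF_0\to0$ by the law of large numbers, since $\max_i\bar w_i\to0$ uniformly. The same holds at $\zeta^*$, because

$$\big\||I-\omega_1T|^{-1}-I\big\|_{HS}\le C\|T\|_{HS}=o(\sqrt n).$$

Hence $F_0(\hat\zeta)=o_P(1)$.

For the naive bootstrap, couple the summands independently with standard normal variables (Bickel and Freedman, 1981). This bounds the $W_2$ distance from the law of $\sum_i\bar w_i\zeta_i^{boot}$ to $\mathcal N(0,1)$ by that of $\zeta_1^{boot}$, which is $o_P(1)$.

For the wild bootstrap, the second term of $F_0$ gives $\sum_i\bar w_i^2\hat\zeta_i^2\to1$ and $\max_i\bar w_i^2\hat\zeta_i^2\to0$, in probability over the sample and $\chi$. Lindeberg's theorem applies.

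In both cases the normalized quantiles tend in probability to $\pm z_\alpha$. With Step 4, this gives the limit of $\Pi_k$.

Finally,

$$\hat\rho_k=\frac{N^{-1}\|S_h\mathbf y\|^2}{n^{-1}\|\hat\zeta\|^2}.$$

The denominator tends to 1. The numerator tends to $\rho(x)$ by Proposition 3 with $F(\zeta)=N^{-1/2}\|S_h\zeta\|$, because $\operatorname{Var}F(\zeta^*)=O(1/N)$ and $EF(\zeta^*)^2=N^{-1}\operatorname{tr}(T|I-\omega_1T|^{-2})\to\rho(x)$. The last assertion of the theorem follows. $\square$

### Proof of Theorem 2

(i) As $x\to0$, Proposition 1 gives $\omega\to0$ and

$$\operatorname{Re}\omega=-\cot(\pi/a)\operatorname{Im}\omega+O(|\omega|^2).$$

Expanding (4.2) and (4.3) yields $\pi x=a\operatorname{Im}\omega+O(|\omega|^2)$ and $\rho=1+2E(\tau)\operatorname{Re}\omega+O(|\omega|^2)$. These three relations give (i).

(ii) By (6.3), $\sqrt\rho<\sin(\theta/a)/\sin(\theta-\theta/a)$. For $a\ge2$,

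$$\sin(\theta-\theta/a)-\sin(\theta/a)=2\cos(\theta/2)\sin(\theta/2-\theta/a)\ge0,$$

so $\rho<1$.

(iii) The ratio of sines in (6.3) is bounded on $(0,\pi)$, so $\rho$ is bounded. As $x\to\infty$ we have $|\omega|\to\infty$. Thus $(1-\tau\omega)^{-1}$ tends to zero almost surely and is bounded in $L^2$. Hence $g(\omega)\to0$, and (6.3) gives $\rho\to0$.

(iv) By (4.1), $\arg\omega\to0$ as $a\downarrow1$. Both terms on the left of (4.2) are positive. Fatou's lemma and $E(1/\tau)=\infty$ then show that $\omega$ stays bounded.

Suppose that $\rho$ is bounded along a sequence on which $\omega\to\omega_0\ge0$. Fatou's lemma and (8.2) force $\omega_0\le1$. The first term of (4.2) is $(a-1)\rho\operatorname{Im}\omega$, which tends to zero. The second tends to zero by bounded convergence. This contradicts $x>0$. $\square$

### Proof of Proposition 1

*Uniqueness.* For later use, consider the more general system

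$$\omega_1=m_2(t\omega_2+i\eta),\qquad\omega_2=m_1(t\omega_1+i\eta),\tag{8.9}$$

with $t,\eta\ge0$ not both zero. It is a fixed point equation for a holomorphic map from $\mathbb C^+$ into the sector $0<\arg\omega<\pi(1-1/a)$. This map is not an automorphism of $\mathbb C^+$. By the Schwarz lemma it has at most one fixed point, where its derivative has modulus less than 1. By the implicit function theorem, a solution persists and depends smoothly on $(t,\eta,\ell)$.

*Existence.* For $\kappa>0$ and $y\in\mathbb R$, define

$$\Psi(\kappa,y)=\inf_{\omega_1,\omega_2\in\mathbb C^+}\Big\{\tfrac12|p_1-y|^2+\tfrac12|p_2-y|^2-\tfrac12y^2-\operatorname{Re}U_1(\omega_1)-\operatorname{Re}U_2(\omega_2)\Big\},$$

where $p_1=\sqrt\kappa\,\omega_1$ and $p_2=\omega_2/\sqrt\kappa$. Existence follows from the next result, which is also needed for Proposition 3.

**Lemma 1** *The function $\Psi$ has a unique maximizer $(\kappa^*,y^*)$. At this point the infimum is attained at a solution of (6.2), and $\Psi(\kappa^*,y^*)=-\operatorname{Re}L$.*

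*Proof.* By monotone convergence, the infimum is unchanged if real $\omega_j$ are allowed. The function to be minimized is lower semicontinuous. It is coercive, because $\operatorname{Re}U_j(\omega)\le C(1+|\omega|)$. It is strictly convex in the coordinates $(\operatorname{Re}\omega_j,|\omega_j|^2)$, because $\nu_j$ is not a point mass. Hence the minimizer is unique, and $\Psi$ is differentiable by the envelope theorem.

We show that $\Psi\to-\infty$ as $\mu+|y|\to\infty$, where $\mu=\max(\kappa^{1/2},\kappa^{-1/2})$.

Suppose first that $|y|\ge\mu/4$, and take $p_1=p_2=y+i|y|/2$. The quadratic part equals $-y^2/4$. Moreover $|\omega_j|\le8y^2$ and $|s-\omega_j|\ge c(s+|\omega_j|)$ for $s>0$. Therefore

$$-\operatorname{Re}U_j(\omega_j)\le\int\log\Big(1+\frac1s\Big)d\nu_j+C\int\frac{8y^2}{s+8y^2}\,d\nu_j=o(y^2).$$

Suppose next that $|y|<\mu/4$ and $\kappa<1$. Take $p_1=i$ and $p_2=y+i$, so that the quadratic part equals 1. Then $\operatorname{Re}U_1(i\mu)\to\infty$, while eventually $|\omega_2|\le1/2$. Both $U_1$ and $U_2$ are bounded on that half-disc, so the same argument covers $\kappa>1$ with the indices exchanged.

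Thus $\Psi$ has a maximizer. At any maximizer, differentiation in $y$ and $\kappa$ gives

$$y=\operatorname{Re}p_1+\operatorname{Re}p_2,\qquad|p_1|^2-y\operatorname{Re}p_1=|p_2|^2-y\operatorname{Re}p_2 .$$

Hence $\operatorname{Im}p_1=\operatorname{Im}p_2$, and $y=\bar p_1+p_2$.

Suppose that both $\omega_j$ are real. Then $\int(s-\omega_j)^{-2}d\nu_j<\infty$, since otherwise a small imaginary displacement would lower the function. This forces $\omega_2<0$ and, by (8.2), $\omega_1\le1$. The left derivative in $\omega_1$ along the real axis must be nonpositive. This gives

$$0<m_1(\omega_1)\le\sqrt\kappa\,(y-p_1)=\omega_2,$$

a contradiction.

Both $\omega_j$ therefore lie in $\mathbb C^+$. Stationarity gives $m_1(\omega_1)=\sqrt\kappa\,(y-\bar p_1)=\omega_2$, and similarly $m_2(\omega_2)=\omega_1$. This solution of (6.2) is unique, and it determines $\kappa=\operatorname{Im}\omega_2/\operatorname{Im}\omega_1$ and $y$. The quadratic part equals $-\operatorname{Re}(p_1p_2)=-\operatorname{Re}(\omega_1\omega_2)$, which gives the value of $\Psi$. $\square$

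*Proof of (iii).* By (6.1), $\arg\omega_1=\theta-\theta/a$ and $\arg(\omega_1\omega_2)=\pi-\theta/a$. With (4.3), this gives the equality in (6.3). The strict inequality is the Cauchy–Schwarz inequality, as $\tau$ is not constant. In particular, $|\omega_2|$ is bounded uniformly in $\ell$.

*Proof of (ii).* System (6.2) can be written

$$\omega_1=c_a\ell^{-1/a}e^{i\pi(1-1/a)}g(\omega_1)^{1/a-1}.\tag{8.10}$$

Since $g(\omega_1)=\omega_2$ is bounded, $|\omega_1|\to\infty$ as $\ell\to0$. The function $g$ is analytic near 0, with $g(0)=1$. For large $\ell$, the contraction principle gives a solution of (8.10) of the announced form. It lies in $\mathbb C^+$, so it equals $\omega_1$.

*Proof of (i).* A point $\omega\in\mathbb C^+$ satisfies (4.1) if and only if it solves (8.10) for some $\ell$, which is then unique. By (6.1), the left side of (4.2) is then $\pi x(\ell)$. Since $L$ is stationary in $(\omega_1,\omega_2)$, (6.1) also gives

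$$x'(\ell)=-\frac{\operatorname{Im}(\omega_1\omega_2)}{\pi\ell}<0 .$$

By (ii), $x(\ell)\to0$ as $\ell\to\infty$. As $\ell\to0$, we have $\liminf\{-\arg(1-\tau\omega_1)\}\ge\pi/a$ almost surely. Fatou's lemma and $E(1/\tau)=\infty$ give $x(\ell)\to\infty$. $\square$

### Proof of Proposition 2

Fix $\eta\in(0,1]$. For $t\in[0,1]$, let $H_t=D+\sqrt t\,(H-D)$ and $R=(H_t-i\eta)^{-1}$.

The matrix $(D+1)^{-1/2}(H-D)(D+1)^{-1/2}$ has expected squared Hilbert–Schmidt norm $O(N)$. Hence the number $j_0$ of its eigenvalues below $-1/2$ satisfies $Ej_0=O(N)$. On a subspace of codimension $j_0$ we have $H_t+1\succeq(D+1)/2$. With $\|\cdot\|_1$ the trace norm, the min–max principle gives

$$E\|R\|_1+E\|R\|_{HS}^2\le C_\eta N.\tag{8.11}$$

Define $\hat\omega_1=N^{-1}\operatorname{tr}R_{22}$, $\hat\omega_2=N^{-1}\operatorname{tr}R_{11}$ and

$$\hat L=N^{-1}\{\operatorname{tr}\log(H_t-i\eta)-\operatorname{tr}\log(D+1)\}.$$

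Their gradients in $G$ have norm at most $C_\eta\|R\|_{HS}/N$. By (F1) and (8.11), their variances are $O(N^{-2})$.

Let $\Omega=\operatorname{diag}(\hat\omega_1I,\hat\omega_2I)$, and let $R^{o}$ be the off-diagonal block part of $R$. Gaussian integration by parts in $(H_t-i\eta)R=I$ gives

$$ER=Q+tQ\,E[\Delta R],\qquad Q=(D-i\eta-tE\Omega)^{-1},\qquad\Delta=\Omega-E\Omega+R^o/N.\tag{8.12}$$

Here $E\|\Delta\|^2\le C_\eta N^{-2}$ and $\|Q\|_1\le C_\eta N$. Take the traces of the diagonal blocks. The pair $(E\hat\omega_1,E\hat\omega_2)$ is bounded, and by (6.4) each of its limit points solves (8.9). It therefore converges to the unique solution of (8.9).

A second integration by parts gives $\partial_tE\hat L=-E(\hat\omega_1\hat\omega_2)+O(1/N)$. Along the solution of (8.9), the expression

$$U_1(t\omega_1+i\eta)+U_2(t\omega_2+i\eta)+t\omega_1\omega_2$$

has derivative $-\omega_1\omega_2$ in $t$. At $t=0$ it is the limit of $\hat L$. Call $L_\eta$ its value at $t=1$. Integrating over $t$ by bounded convergence, we obtain at $t=1$

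$$\hat L\xrightarrow PL_\eta,\qquad\text{and}\qquad L_\eta\to L\ \text{ as }\eta\to0.\tag{8.13}$$

From now on $t=1$, and we write $R_\eta$ for $R$.

*Proof of (i).* For real $\lambda$, the number $-\pi^{-1}\operatorname{Im}\log(\lambda-i\eta)$ differs from $1\{\lambda<0\}$ by at most $\min(1,\eta/|\lambda|)$. For $\eta<\eta'$, the sum of these errors over the eigenvalues of $H$ is at most

$$2\eta'\operatorname{Im}\operatorname{tr}R_{\eta'}+2\eta\|R_{\eta'}\|_1 .$$

For small $\eta'$ and large $N$, its expectation is at most $N(C\eta'+C_{\eta'}\eta)$. Use (8.13), then let $\eta\to0$, and finally let $\eta'\to0$.

*Proof of (ii).* Let $e\neq0$ be a deterministic real vector. We have $\eta\|R_\eta e\|^2=\operatorname{Im}(e^\top R_\eta e)$. By (8.12),

$$\eta E\|R_\eta e\|^2\ge\min_j(\operatorname{Im}E\hat\omega_j)\,\|Qe\|^2-C_\eta N^{-1}\|Qe\|\,(E\|R_\eta e\|^2)^{1/2}.$$

For small $\eta$ and large $N$, the $E\hat\omega_j$ are close to the nonreal solution of (6.2). Hence

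$$\eta E\|R_\eta e\|^2\ge c\|(D+1)^{-1}e\|^2,$$

with $c$ independent of $\eta$ and $e$.

The identity for $\|R_\eta e\|^2$ also shows that $\log\|R_\eta e\|^2$ is a $1/\eta$-Lipschitz function of $G$. By (F1) and (F3), w.h.p. the last inequality holds without the expectation, with constant $c/2$, on the whole subspace containing $\psi$.

On the other hand, (8.1) gives

$$\|R_\eta\psi\|\le\|R_\eta Hz\|+C_\eta\|Hz-\psi\|_-\le\|z\|+o_P(1).$$

Thus $\|(D+1)^{-1}\psi\|^2\le C\eta$ w.h.p., and $\eta$ is arbitrarily small. $\square$

### Proof of Proposition 3

We integrate $e^{-\|Hz\|^2/2}$ over the vectors that violate the conclusion. The existence of one approximate null vector among them makes this integral exponentially larger than its mean.

*Step 1: preparation.* W.h.p., $u^\top Gv=\langle D_2v,v\rangle+o_P(1)\ge c/2$. By (F2) and (6.4), w.h.p.

$$u^\top Gv\le\epsilon(M')\,\|(D_1+M')^{1/2}u\|\,\|v\|_+,$$

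where $\epsilon(M')\to0$ as $M'\to\infty$. Since $\langle D_1u,u\rangle$ is bounded, a large fixed $M'$ gives $\|u\|\ge c$. In the same way, $\|v\|\ge c$.

Let $z_0=(u_0,v_0)=1_{[-1,1]}(H)z$. By (8.1) and the spectral theorem,

$$\|Hz_0\|+\|z-z_0\|_+\le C\|Hz\|_-=o_P(1).$$

By (F2), w.h.p.

$$\|BG(D_2+1)^{-1/2}\|\le C.\tag{8.14}$$

Hence $BD_1u_0=BGv+o_P(1)$.

From now on $z=(u,v)$ denotes a generic vector, and $\zeta(z)=\sqrt N\,D_1u/\|v\|$. Fix $\delta>0$. It suffices to show that the event

$$\mathcal A=\big\{|F(\zeta(z_0))-EF(\zeta^*)|>2\delta\big\}$$

has probability tending to zero.

For a large constant $C_1$ and $A\ge1$, let $\mathcal B_A$ be the deterministic set of vectors $z$ such that

$$\min(\|u\|^2,\|v\|^2)\ge\frac{NA}{C_1},\qquad\|z\|_+^2+\|BD_1u\|^2\le C_1NA,\qquad|F(\zeta(z))-EF(\zeta^*)|>\delta .$$

For a measurable set $\mathcal B$, put

$$\mathcal I(\mathcal B)=\frac{\det(D+1)}{(2\pi)^{(n+p)/2}}\int_{\mathcal B}e^{-\|Hz\|^2/2}dz .$$

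*Step 2: a lower bound on $\mathcal A$.* Given $G$, let $\xi=(\xi_1,\xi_2)\sim\mathcal N(0,(H^2+\eta^2)^{-1})$. By (8.1),

$$E_\xi\|\xi\|_+^2\le C_\eta\operatorname{tr}(H+M)^{-1}\le C_\eta N .$$

We have $D_1\xi_1=(H\xi)_1+G\xi_2$, and $H\xi$ has covariance at most $I$. With (8.14), this gives $E_\xi\|BD_1\xi_1\|^2\le C_\eta N$. So there is a symmetric set $\Xi$, of probability at least $1/2$, on which both squared norms are at most $C_\eta N$.

If $A$ is large enough in terms of $\eta$ and $\delta$, then on $\mathcal A$ we have w.h.p. $\sqrt{NA}\,z_0+\Xi\subset\mathcal B_A$. The symmetry of $\Xi$ and (8.13) then yield

$$\mathcal I(\mathcal B_A)\ge\frac12\,e^{-NA\|Hz_0\|^2/2}\,\frac{\det(D+1)}{|\det(H-i\eta)|}=\exp\{-N\operatorname{Re}L_\eta+o_P(N)\}.\tag{8.15}$$

*Step 3: an upper bound in mean.* We prove that there is $c_1>0$ such that, for all large $A$,

$$\limsup_{N\to\infty}\ N^{-1}\log E\,\mathcal I(\mathcal B_A)\le-\operatorname{Re}L-c_1.\tag{8.16}$$

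For $z\in\mathcal B_A$, put $q_1=\|u\|^2/N$, $q_2=\|v\|^2/N$, $\kappa=q_1/q_2$ and

$$s_1=\frac{\langle D_1u,u\rangle}{\|u\|^2},\qquad s_2=\frac{\langle D_2v,v\rangle}{\|v\|^2},\qquad y_1=\sqrt\kappa\,s_1,\qquad y_2=\frac{s_2}{\sqrt\kappa}.$$

The triple $(\kappa,y_1,y_2)$ stays in a compact subset of $(0,\infty)\times\mathbb R^2$ that depends neither on $N$ nor on $A$.

Three Gaussian variables are independent: the part of $Gv$ orthogonal to $u$, the part of $G^\top u$ orthogonal to $v$, and $u^\top Gv$. Integrating them gives

$$Ee^{-\|Hz\|^2/2}\le(1+q_2)^{-\frac{n-1}2}(1+q_1)^{-\frac{p-1}2}\exp\Big\{-\frac{\|(D_1-s_1)u\|^2}{2(1+q_2)}-\frac{\|(D_2-s_2)v\|^2}{2(1+q_1)}-N\vartheta_A\Big\},$$

where

$$\vartheta_A(y_1,y_2)=\frac12\min_y\Big\{y^2+\frac A{C_1}\big[(y-y_1)^2+(y-y_2)^2\big]\Big\}.$$

The function $\vartheta_A$ is continuous. As $A\to\infty$, it increases to $y_1^2/2$ if $y_1=y_2$, and to $+\infty$ otherwise.

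Substitute $u'=u/\sqrt{1+q_2}$ and $v'=v/\sqrt{1+q_1}$. This map is injective, with Jacobian

$$(1+q_2)^{-n/2}(1+q_1)^{-p/2}\Big\{1-\frac{q_1q_2}{(1+q_1)(1+q_2)}\Big\}.$$

The powers involving $n$ and $p$ cancel. On $\mathcal B_A$, the remaining factor is bounded by a constant depending on $A$ but not on $N$.

Take any $\omega_1',\omega_2'\in\mathbb C^+$. Since $(D_1-s_1)u'$ is orthogonal to $u'$ and $\|u'\|^2\le N\kappa$,

$$\|(D_1-s_1)u'\|^2\ge\|(D_1-\omega_1')u'\|^2-N|\sqrt\kappa\,\omega_1'-y_1|^2 .$$

The analogous bound holds for $v'$. Let $P'$ be the law under which $u'$ and $v'$ are independent centered Gaussian vectors with covariances $|D_j-\omega_j'|^{-2}$. For $\mathcal B\subset\mathcal B_A$, with image $\mathcal B'$ under the substitution, (6.4) gives

$$\frac1N\log E\,\mathcal I(\mathcal B)\le\sup_{\mathcal B}\Lambda_A+\frac1N\log P'(\mathcal B')+o(1),\tag{8.17}$$

where

$$\Lambda_A=\tfrac12|\sqrt\kappa\,\omega_1'-y_1|^2+\tfrac12|\omega_2'/\sqrt\kappa-y_2|^2-\vartheta_A(y_1,y_2)-\operatorname{Re}U_1(\omega_1')-\operatorname{Re}U_2(\omega_2').$$

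Consider first a triple $(\kappa,y_1,y_2)$ other than $(\kappa^*,y^*,y^*)$. There are $\omega_1',\omega_2'$ and $A$ such that $\Lambda_A<-\operatorname{Re}L$ at this triple. This is immediate if $y_1\ne y_2$, and follows from Lemma 1 otherwise. By continuity and monotonicity, the inequality holds with a fixed margin on a neighborhood and for all larger $A$.

Near $(\kappa^*,y^*,y^*)$, take for $(\omega_1',\omega_2')$ the solution of (6.2). Under $P'$, the vector $D_1u'$ has the law of $\zeta^*$, whose covariance has bounded norm. On $\mathcal B_A$ we have $\zeta(z)=\sqrt{1+1/q_2}\,D_1u'$, so

$$|F(\zeta(z))-F(D_1u')|\le C/A .$$

For large $A$, it follows that $|F(D_1u')-EF(\zeta^*)|>\delta/2$ on $\mathcal B'$. By (F1), $P'(\mathcal B')\le2e^{-c\delta^2N}$. By Lemma 1, $\Lambda_A\le-\operatorname{Re}L+c\delta^2/2$ on a small enough neighborhood, for all large $A$.

Finitely many of these neighborhoods cover the compact set. Hence (8.17) proves (8.16).

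*Step 4: conclusion.* Choose $\eta$ with $|L_\eta-L|<c_1/4$. Then choose $A$ large enough for (8.15) and (8.16). By Markov's inequality, w.h.p.

$$\mathcal I(\mathcal B_A)\le\exp\{-N(\operatorname{Re}L+c_1/2)\}.$$

This is incompatible with (8.15), so $P(\mathcal A)\to0$. $\square$
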